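# Width and Optimizer Geometry Determine the Worst-Case Adversarial Robustness of Maximum-Margin Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolution changes the implicit bias of training, and the selected classifier can be less robust than the best linear one. We determine how much less, in the worst case, for bias-free, stride-one circular Convolutional Neural Networks (CNNs) with a dense readout and linear, ReLU or leaky ReLU activations. We study global margin maximizers on linearly separable nonnegative images in $d\in\{1,2\}$ spatial dimensions, with the reshaped kernels measured in any unitarily invariant norm. One formula in the norm, kernel size $s$, depth $L$ and width $C$ gives the worst-case fraction of the optimal linear $\ell_2$ robustness that they retain, up to absolute constants in the exponent and prefactor. For the Frobenius norm, the geometry of gradient descent, this fraction is within a factor 4 of $s^{-dL/2}$ at every width. For the spectral norm, the geometry of Muon, it is bounded away from zero exactly when $C$ is at least of the order of the effective receptive field $(s\sqrt L)^d$. Every other fixed norm in the class loses robustness exponentially in depth, whatever the width. We also prove the spectral guarantee along training flows that start from a large explicit initialization.

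## 1. Introduction

Trained neural networks can be fooled by small input perturbations even when their architecture contains a robust classifier. One explanation is implicit bias: training favors a large margin relative to a norm on the parameters, and this need not be a large margin in input space [10, 11, 25]. Boland and Pinson [4] quantified this effect for single-channel linear CNNs. They proved that the maximum-margin network retains at least a fraction $s^{-dL/2}$ of the robustness of the best linear classifier, and they observed that robustness falls with kernel size and depth. They left nonlinear architectures and defenses to future work. This raises two questions. Can a wide nonlinear CNN really lose that much? If so, what removes the loss?

We answer both questions for the maximum-margin networks of Section 2. Our contributions are the following: (1) We determine the worst-case loss for all kernel sizes, depths, widths and unitarily invariant kernel norms, up to absolute constants in the exponent and prefactor; (2) We show that the bound of [4] is tight within a factor 4 in the geometry of gradient descent, including for ReLU networks of any width; (3) We show that in the geometry of Muon [15], width of order $(s\sqrt L)^d$ is necessary and sufficient to lose only a constant factor; and (4) We carry this guarantee over to spectral training without momentum, from a large explicit initialization. For wide linear CNNs on generic data, we also treat almost every initialization, assuming that the updates converge. As an example, take 50 layers of $3\times3$ kernels with 256 channels. The worst-case fraction retained is below $10^{-23}$ for the Frobenius norm and above $1/2$ for the spectral norm.

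The closest result is that of [4], which extends one-layer bounds of Dai et al. [6] and Jagadeesan et al. [14]. Faghri et al. [10] identified the norms in which several linear architectures and optimizers are maximally robust. For CNNs, these analyses use Fourier diagonalization, which an activation function destroys. We replace it with a volume argument modeled on Besicovitch's cube inequality [2]. Appendix A discusses further related work and the sources of our tools.

## 2. Preliminary

Images are arrays $x\in\mathbb R^\Lambda$ on the grid $\Lambda=(\mathbb Z/n\mathbb Z)^d$, with $d\in\{1,2\}$. A finite dataset $D=\{(x_i,y_i)\}_{i=1}^N$ has labels $y_i=\pm1$.

**Definition 1 (Adversarial robustness)** *For a continuous classifier $f$, set*
$$\epsilon(f|D)=\min_i\ \inf\{\|x-x_i\|_2: f(x)=0\},\qquad \epsilon_{\rm lin}(D)=\max_{\|\beta\|_2=1}\min_i y_i\langle\beta,x_i\rangle .$$
*We call $D$ admissible if its images lie in $[0,1]^\Lambda$ and $\epsilon_{\rm lin}(D)>0$.*

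**Definition 2 (CNN)** *Let $2\le s\le n$ and $B=\{0,\dots,s-1\}^d$. A kernel is a matrix $K$ with $C$ rows. It acts on a feature map $h=(h_u)_{u\in\Lambda}$ by*
$$(K\circledast h)_u=s^{-d/2}K\,(h_{u+j})_{j\in B}.$$
*Fix $\sigma(z)=\max(z,az)$ with $a\in[0,1]$. A CNN of depth $L$ and width $C$ is*
$$h^{(0)}(x)=x,\qquad h^{(l)}(x)=\sigma\big(K_l\circledast h^{(l-1)}(x)\big),\qquad f_\theta(x)=\langle w,h^{(L)}(x)\rangle ,$$
*where $\theta=(w,K_1,\dots,K_L)$, $K_1\in\mathbb R^{C\times s^d}$, and $K_l\in\mathbb R^{C\times Cs^d}$ for $l\ge2$.*

The factor $s^{-d/2}$ only rescales $f_\theta$. The model of [4] has $a=C=1$, and ReLU is $a=0$.

**Definition 3 (Geometry)** *Let $\Phi$ be a norm on $\mathbb R^C$ that is invariant under permutations and sign changes, with $\Phi(1,0,\dots,0)=1$. Set $\|K\|_\Phi=\Phi(\nu_1(K),\dots,\nu_C(K))$, where $\nu_1\ge\nu_2\ge\cdots$ are the singular values, padded with zeros. Let $\varphi(r)$ be the value of $\Phi$ on a vector of $r$ ones and $C-r$ zeros.*

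These are the normalized unitarily invariant norms. The Frobenius norm $\|\cdot\|_F$ has $\varphi(r)=\sqrt r$, and the spectral norm $\|\cdot\|_{\rm op}$ has $\varphi(r)=1$. Since $\Phi$ is monotone on nonnegative vectors,
$$\varphi(r)\,\nu_r(K)\le\|K\|_\Phi\le\varphi(\operatorname{rank}K)\,\|K\|_{\rm op}.\tag{1}$$

**Definition 4 (Robustness ratio)** *A network is normalized if $\|w\|_2\le1$ and $\|K_l\|_\Phi\le1$ for all $l$. Its margin is $\min_iy_if_\theta(x_i)$. A maximum-margin network has the largest margin among normalized networks. The robustness ratio is*
$$\mathcal P_\Phi(s,L,C)=\inf\frac{\epsilon(f_\theta|D)}{\epsilon_{\rm lin}(D)},$$
*where the infimum runs over all $n$, all admissible $D$ and all maximum-margin networks for $D$.*

The output is positively homogeneous in each parameter block. So, up to scale, the maximum-margin networks are the minimizers of $\|w\|_2^2+\sum_l\|K_l\|_\Phi^2$ subject to $y_if_\theta(x_i)\ge1$. They also minimize the largest block norm under these constraints. Implicit bias theory associates the Frobenius problem with gradient descent [13, 20], and the spectral problem with spectral descent and Muon [1, 12, 24]. In general, that theory guarantees only first-order stationary points. Section 3 studies global solutions, as does [4], and Section 4 studies trajectories.

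## 3. Robustness Bounds from Implicit Bias in Linear and ReLU CNNs

The bounds are governed by the rate
$$\lambda_\Phi=\min_{1\le r\le C}\Big[\log\varphi(r)+\log\Big(1+\frac{s^2}{r^{2/d}}\Big)\Big].\tag{2}$$
The first term is the cost of using $r$ channels. The second measures the signal lost per layer when an image has to pass through $r$ channels.

A normalized network is 1-Lipschitz, so its robustness is at least its margin. A lower bound therefore follows from any network that transmits images with little loss.

**Lemma 5 (Transmission through $r$ channels)** *For $1\le r\le C$, there are data-independent kernels $K_l^\circ$ of rank at most $r$ with $\|K_l^\circ\|_{\rm op}\le1$, and a linear isometry $O$, such that*
$$h^{(L)}(x)=\sqrt Z\,Ox\quad\text{for all }x\ge0,\qquad \big(1+s^2r^{-2/d}\big)^{-dL}\le\sqrt Z\le1 .$$
*One can take $Z=s^{-dL}$ if $r=1$, and $Z=1$ if $r\ge(L(s-1)+1)^d$. In all cases $\mathcal P_\Phi\ge\sqrt Z\,\varphi(r)^{-L}$.*

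The upper bound measures how much the layers contract volume. A *masked convolution* is a convolution followed by a diagonal matrix with entries in $[0,1]$. These entries may depend on both position and channel. For a linear map $J$ and a subspace $V$, let $\operatorname{vol}(J|V)$ be the geometric mean of the $\dim V$ singular values of $J|_V$. For $m\ge L(s-1)$, take $n=20m$ and $W_m=\{-m,\dots,m\}^d$, and set
$$\kappa_m=\sup_J\operatorname{vol}\big(J\,|\,\mathbb R^{W_m}\big),\qquad \kappa_\Phi=\limsup_{m\to\infty}\kappa_m .$$
Here $\mathbb R^{W_m}$ is the space of images supported in $W_m$, and $J$ ranges over products of $L$ masked convolutions with $\|K_l\|_\Phi\le1$.

**Lemma 6 (Volume contraction limits robustness)** *We have $\mathcal P_\Phi\le4\kappa_\Phi$.*

In the proof, the label is carried both by one pixel and by a faint, widely spread shortcut. If the network reads the pixel with a large gap, then the translates of its readout read every pixel in a window. A topological argument then forces the network to preserve a certain volume. When it cannot do so, it depends on the shortcut.

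**Lemma 7 (Bounds on volume contraction)** *There is an absolute constant $c>0$ such that:*

*(a) $\kappa_F\le s^{-dL/2}$;*

*(b) $\kappa_\Phi\le\sqrt3\,\exp\big(-dLs^2/(40C^{2/d})\big)$ for every $\Phi$, if $C\ge s^d$;*

*(c) $\kappa_\Phi\le\frac32e^{-cL\lambda_\Phi}$ for every $\Phi$.*

Combining the three lemmas gives the main result.

**Theorem 8 (Worst-case robustness of maximum-margin CNNs)** *For all $s\ge2$, $L,C\ge1$, $a\in[0,1]$ and every geometry $\Phi$,*
$$e^{-dL\lambda_\Phi}\ \le\ \mathcal P_\Phi(s,L,C)\ \le\ 6\,e^{-cL\lambda_\Phi}.\tag{3}$$
*For the Frobenius norm, at every width,*
$$s^{-dL/2}\ \le\ \mathcal P_F\ \le\ 4\,s^{-dL/2}.\tag{4}$$
*For the spectral norm and $C\ge s^d$,*
$$\exp\Big(-\frac{dLs^2}{C^{2/d}}\Big)\ \le\ \mathcal P_{\rm op}\ \le\ 7\exp\Big(-\frac{dLs^2}{40\,C^{2/d}}\Big),\tag{5}$$
*and $\mathcal P_{\rm op}\ge1$ if $C\ge(L(s-1)+1)^d$.*

For the spectral norm, $\lambda_{\rm op}=\log(1+s^2C^{-2/d})$. By (3), $\mathcal P_{\rm op}$ is bounded away from zero exactly when $Ls^2/C^{2/d}$ is bounded. The critical width $(s\sqrt L)^d$ is the size of the effective receptive field [19]. For two-dimensional images, it grows only linearly with depth.

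No other fixed norm has such a threshold. Fix a symmetric norm on finitely supported sequences and use it at every width. If it is not the spectral norm, (1) gives an $r_0$ with $\varphi(r_0)>1$. Then
$$\lambda_\Phi\ge\min\{\log\varphi(r_0),\ \log(1+s^2r_0^{-2/d})\}>0$$
for every $C$, so the loss is exponential in depth.

The datasets behind Lemma 6 have exponentially many images. For the Frobenius norm, two images already force exponential decay, at a slower rate.

**Proposition 9 (Two images suffice)** *Let $d=2$, and let $n>4L(s-1)$ be divisible by 6. There is an admissible dataset of two images on which every Frobenius maximum-margin network, of any width, satisfies $\epsilon(f|D)\le8(3/4)^{L/2}\epsilon_{\rm lin}(D)$.*

## 4. Robustness Along Training Trajectories

We now remove the assumption of global optimality from the spectral guarantee. Minimizing the exponential loss is the same as maximizing
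$$\Psi(\theta)=-\log\sum_ie^{-y_if_\theta(x_i)}.$$
A *spectral flow* is a locally absolutely continuous curve $\theta(t)$ with the following property [12]. For almost every $t$, there is a Clarke subgradient $g\in\partial\Psi(\theta(t))$ such that each block of $\dot\theta$ maximizes its inner product with the corresponding block of $g$ over the unit ball. The ball is spectral for the kernels and Euclidean for $w$. This is Muon in continuous time, without momentum, applied to every layer.

**Theorem 10 (Robustness of spectral flow)** *Let $D$ be admissible, with $N$ images of norm at most $X$. Start a spectral flow at $w=0$ and $K_l=\alpha K_l^\circ$, where $\alpha>0$ and $K_l^\circ$ comes from Lemma 5 with $r=C$. If*
$$\epsilon_0:=\exp\Big(-\frac{dLs^2}{C^{2/d}}\Big)\epsilon_{\rm lin}(D)-\frac{2LX+\log N}{\alpha}>0,$$
*then for all $t\ge1$ the network classifies $D$ correctly and $\epsilon(f_{\theta(t)}|D)\ge\epsilon_0$.*

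The theorem covers ReLU networks. It also covers times $t\gg\alpha$, when the kernels may have moved far from their initialization.

For linear CNNs we can treat generic initializations. Let $U(\theta)$ consist of the normalized gradient $\nabla_w\Psi/\|\nabla_w\Psi\|_2$ and the polar factors of the gradients $\nabla_{K_l}\Psi$. A polar factor replaces every nonzero singular value by 1, and a zero gradient gives a zero update. *Spectral descent* is the iteration $\theta_{t+1}=\theta_t+\eta\,\eta_tU(\theta_t)$, where $\eta_t>0$ is a fixed schedule with $\sum_t\eta_t=\infty$.

**Theorem 11 (Maximal robustness of wide linear CNNs)** *Let $a=1$, $n>L(s-1)$ and $C\ge(L(s-1)+1)^d$. Let $\epsilon_{\rm lin}(D)>0$, and suppose that no Fourier coefficient of $\sum_iy_ix_i$ vanishes. For almost every $\eta>0$ and almost every $\theta_0$, if $U(\theta_t)$ converges, then the linear predictor converges in direction to the maximally robust linear classifier.*

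Convergence of the updates is an assumption. It plays the role of the directional convergence assumptions in [4, 13].

## 5. Conclusion

For the CNNs studied here, the exponential loss allowed by Boland and Pinson's bound does occur, and neither ReLU activations nor width prevents it in the Frobenius geometry. The spectral geometry removes it once the width reaches the effective receptive field. Among fixed unitarily invariant norms, both changes are necessary.

Our negative results concern worst-case data and global margin maximizers. They do not say that every run of gradient descent is fragile. We have not optimized the constant $c$, and we report no experiments. The exact constant in the exponent of (5) remains open, as does a version of Theorem 10 for randomly initialized ReLU networks.

## Appendix A. Additional related work

**Implicit bias and robustness.** Vardi et al. [25] and Frei et al. [11] proved non-robustness of two-layer fully connected ReLU networks on nearly orthogonal or clustered data. Their results cover all stationary points of the margin problem, whereas our upper bounds concern its global solutions. Min and Vidal [22] studied polynomial activations as a remedy. Daniely and Mehalel [7] found small adversarial perturbations for random CNNs of constant depth. Yan et al. [28] studied Muon within adversarial training.

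**Reshaped kernels.** Bounding a convolution by the spectral norm of its reshaped kernel goes back to Parseval networks [5]. Li et al. [18] studied gradient attenuation in Lipschitz-constrained CNNs, and Xiao et al. [27] showed that nonconstant Fourier modes attenuate in random CNNs. Boissin et al. [3] and Qing and Li [23] point out that Muon's reshaped norm differs from the operator norm of the convolution. That operator norm lies outside Definition 3, and under it the identity convolution transmits an image without loss. Theorem 8 thus measures what reshaping costs in worst-case robustness.

**Sources of the tools.** The random-walk description of receptive fields is from Luo et al. [19]. Lemma 5 is a weighted, stride-one form of the familiar rearrangement of pixels into channels [9]. Wen and Jacot [26] used Jacobian singular values to bound the representation cost of a given function. Lemma 6 instead derives a determinant bound from classification constraints, following the idea of [2]. The second half of the proof of Theorem 10 is the margin monotonicity argument of [20, 24]. Theorem 11 uses a null-set argument in the style of [17].

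## Appendix B. Additional Lemmas

Let $S_k$ be the sum of $k$ independent uniform elements of $B$. Write $p_k$ for its law and $\bar p_k=\max_vp_k(v)$. We use three published results.

* **Maximal probabilities** [21, Eq. (5)]. For $d=1$, $\bar p_k<2\sqrt{2/\pi}/(s\sqrt k)$. The coordinates are independent, so
$$\bar p_1=s^{-d},\qquad \bar p_k\le\big(3/(s^2k)\big)^{d/2}.\tag{6}$$
* **Poincaré–Miranda** [16]. Let $F:[-\frac12,\frac12]^M\to\mathbb R^M$ be continuous. Suppose that, for every $u$, $F_u\le A_-$ on the face $\xi_u=-\frac12$ and $F_u\ge A_+$ on the face $\xi_u=\frac12$, where $A_-<A_+$. Then the image of $F$ contains $[A_-,A_+]^M$.
* **Chain rule** [8, Theorem 5.8]. Let $\Psi$ be locally Lipschitz and definable in an o-minimal structure, as ours is. Along an absolutely continuous curve, for almost every $t$, $\dot\Psi=\langle g,\dot\theta\rangle$ for all $g\in\partial\Psi(\theta(t))$.

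**Lemma 12 (Propagation)** *Let $P$ be a product of $k\ge0$ masked convolutions whose kernels have spectral norm at most 1.*

*(a) We have $\|(Ph)_u\|_2^2\le\sum_vp_k(v)\|h_{u+v}\|_2^2$, and hence $\|P\|_{\rm op}\le1$. Every normalized network is 1-Lipschitz.*

*(b) If $n>(k+1)(s-1)$, then for any kernel $K$ and position $u$, the linear map $h\mapsto(K\circledast Ph)_u$ has squared Frobenius norm at most $\|K\|_F^2\,\bar p_{k+1}$.*

*Proof.* Put $\Pi_uh=s^{-d/2}(h_{u+j})_{j\in B}$. Then $(K\circledast h)_u=K\Pi_uh$ and $\|\Pi_uh\|_2^2=\sum_jp_1(j)\|h_{u+j}\|_2^2$. Induction gives the inequality in (a), and summing over $u$ gives $\|P\|_{\rm op}\le1$. By (1), a normalized network is then a composition of 1-Lipschitz maps.

For (b), the offsets in the support of $p_{k+1}$ are distinct modulo $n$. Therefore
$$\|\Pi_uPh\|_2^2\le\sum_vp_{k+1}(v)\|h_{u+v}\|_2^2\le\bar p_{k+1}\|h\|_2^2 .$$
Now use $\|K\Pi_uP\|_F\le\|K\|_F\|\Pi_uP\|_{\rm op}$. □

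## Appendix C. Proofs of Lemmas and Theorems

Throughout, $R=L(s-1)$ and $(\tau_ux)_v=x_{u+v}$. Every $h^{(l)}$ commutes with the translations $\tau_u$. The vector $h^{(L)}(x)_u$ depends only on the receptive field $u+\{0,\dots,R\}^d$.

The *averaging kernels* use one channel, with the single nonzero row $s^{-d/2}(1,\dots,1)$. They have norm 1 in every geometry. On nonnegative images they compute $(Hx)_u=\sum_vp_L(v)x_{u+v}$.

For a subspace $V$ of dimension $M$, the AM–GM inequality and the multiplicativity of determinants give
$$\operatorname{vol}(J|V)\le\|J|_V\|_F/\sqrt M,\qquad \operatorname{vol}(J'J|V)=\operatorname{vol}(J'|JV)\operatorname{vol}(J|V).\tag{7}$$
The product is read as zero if $J$ is not injective on $V$.

### C.1. Proof of Lemma 5

**The kernels.** Choose $T_0=\{0\}$ and sets $T_1,\dots,T_L\subset\mathbb Z^d$ of at most $r$ points each. Define
$$\pi_l(v)=\Pr(S_l=v\text{ and }S_k\in T_k\text{ for all }k\le l),\qquad Z=\sum_v\pi_L(v).$$
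For $v\in T_l$ we have $\pi_l(v)=s^{-d}\sum_{j\in B}\pi_{l-1}(v-j)$.

Give layer $l$ one channel for each $v$ with $\pi_l(v)>0$, and set its other channels to zero. In row $v$ of $K_l^\circ$, at offset $j$ and input channel $v'$, put
$$\sqrt{s^{-d}\pi_{l-1}(v')/\pi_l(v)}\quad\text{if }j+v'=v,$$
and zero otherwise. The nonzero rows are unit vectors with disjoint supports. So the rank is at most $r$ and the spectral norm is at most 1.

On nonnegative images all preactivations are nonnegative, and induction gives
$$h^{(l)}(x)_{u,v}=\sqrt{\pi_l(v)}\,x_{u+v}.$$
Thus $h^{(L)}(x)=\sqrt Z\,Ox$ for a linear isometry $O$.

**The sets.** Taking $T_l=\{0\}$ gives $Z=s^{-dL}$. Taking $T_l=\{0,\dots,l(s-1)\}^d$ gives $Z=1$.

For general $r$, put $q=\lfloor r^{1/d}\rfloor$ and $z=s/r^{1/d}$. We use product sets. It then suffices to keep a one-dimensional walk in sets of at most $q$ points with probability at least $(1+z^2)^{-2L}$.

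*Suppose $q<s$.* Then $z>1$. Let $q'=\min\{q,\lfloor(s+1)/2\rfloor\}$, and use the sets $l(q'-1)+\{0,\dots,q'-1\}$. Each point of one set reaches every point of the next by a step in $[0,2q'-2]\subset[0,s-1]$. Each step therefore survives with probability $q'/s\ge1/(2z)\ge1/(1+z^2)$.

*Suppose $q\ge s$.* Then $z\le1$ and $s/q\le3z/2$. Use the integers $v$ with $|v-l(s-1)/2|<q/2$, of which there are at most $q$. Let $\zeta$ be a centered step. It is symmetric, with $|\zeta|<q/2$ and variance $(s^2-1)/12$.

Set $g(t)=\cos(\pi t/q)$ for $|t|<q/2$, and $g(t)=0$ otherwise. Then $g(t)\ge\cos(\pi t/q)$ for $|t|\le3q/2$. Hence, for $|t|<q/2$,
$$\mathbb E\,g(t+\zeta)\ge\chi\,g(t),\qquad\chi:=\mathbb E\cos(\pi\zeta/q).$$
Since $g(0)=1$ and $g\le1$, iteration shows that the walk survives with probability at least $\chi^L$. Finally,
$$\chi\ge1-0.42\,s^2/q^2\ge e^{-0.6s^2/q^2}\ge e^{-1.35z^2}\ge(1+z^2)^{-2}.$$

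**The ratio.** Let $\beta$ attain $\epsilon_{\rm lin}(D)$. By (1), the kernels $K_l^\circ/\varphi(r)$ and the readout $O\beta$ form a normalized network. Its margin is $\sqrt Z\varphi(r)^{-L}\epsilon_{\rm lin}(D)$. A maximum-margin network has at least this margin and is 1-Lipschitz, so it has at least this robustness. □

In the example of Section 1, $q=16$ and $\chi=(1+2\cos(\pi/16))/3$. This gives $\mathcal P_{\rm op}\ge\chi^{50}>0.52$.

### C.2. Proof of Lemma 6

Fix $\gamma>\kappa_\Phi$ and $\delta=(\gamma-\kappa_\Phi)/4$. Write $M=(2m+1)^d$ and $M^-=(2m+1-R)^d$. For all large $m\ge R$,
$$\gamma\sqrt{M^-/M}>\kappa_m+2\delta,\qquad\gamma/\sqrt{2M}\le\tfrac12.\tag{8}$$

**The dataset.** Take $n=20m$, and set
$$\Gamma_\pm=W_m\pm6m\,e_1,\qquad \psi=(\mathbf 1_{\Gamma_+}-\mathbf 1_{\Gamma_-})/\sqrt{2M},$$
where $e_1$ is the first coordinate direction of the grid. For $y=\pm1$, let $Q_y$ be the set of $\xi\in[-\frac12,\frac12]^{W_{2m}}$ with $\xi_0=y/2$, extended by zero outside $W_{2m}$. Let $N_y\subset Q_y$ be a finite Euclidean $\delta$-net. Define
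$$x(\xi,t)=\tfrac12\mathbf 1+\xi+t\psi,\qquad D=\{(x(\xi,y\gamma),y):y=\pm1,\ \xi\in N_y\}.$$
All pixels lie in $[0,1]$. The vector $\beta=\mathbf 1_{\{0\}}-\mathbf 1_{\Gamma_+\cup\Gamma_-}/(2M)$ satisfies $\langle\beta,x\rangle=y/2$ on $D$. Hence
$$\epsilon_{\rm lin}(D)\ge\tfrac12\big(1+\tfrac1{2M}\big)^{-1/2}.\tag{9}$$

**The margin.** For each sign, exactly $M^-$ positions have their receptive field inside $\Gamma_\pm$. Use the averaging kernels, with readout $\pm1/\sqrt{2M^-}$ at these positions and zero elsewhere. This normalized network has margin $\gamma\sqrt{M^-/M}$. By (8), every maximum-margin network $f$ has margin greater than $\kappa_m+2\delta$. Fix such an $f$.

**The gap on the central pixel.** Put $A(\xi)=f(x(\xi,0))$, $A_+=\min_{Q_{+1}}A$ and $A_-=\max_{Q_{-1}}A$. We claim that
$$A_+-A_-\le\kappa_m.\tag{10}$$
We may assume $A_+>A_-$. On the unit cube $[-\frac12,\frac12]^{W_m}$, define
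$$F_u(\xi)=A(\tau_u\xi)=\big\langle\tau_{-u}w,\ h^{(L)}(\tfrac12\mathbf 1+\xi)\big\rangle,\qquad u\in W_m.$$
If $\xi_u=y/2$, then $\tau_u\xi\in Q_y$. By the Poincaré–Miranda theorem, the image of $F$ has volume at least $(A_+-A_-)^M$.

Partition the cube into the finitely many cells on which the activation pattern is constant. On each cell, $F$ agrees with an affine map whose linear part is $\mathcal WJ|_{\mathbb R^{W_m}}$. Here $J$ is a product of $L$ masked convolutions, and $\mathcal W$ is the matrix with rows $\tau_{-u}w$. Since $\|\mathcal W\|_F^2\le M$, (7) bounds the absolute determinant by $\kappa_m^M$. Summing over the cells, the image has volume at most $\kappa_m^M$. This proves (10).

**The attack.** Since $A$ is 1-Lipschitz, there are $\xi^\pm\in N_{\pm1}$ with $A(\xi^+)-A(\xi^-)\le\kappa_m+2\delta$. No receptive field meets both $W_{2m}$ and $\Gamma_+\cup\Gamma_-$. So $f(x(\xi,t))-A(\xi)$ does not depend on $\xi$, and
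$$f(x(\xi^-,\gamma))\ge f(x(\xi^+,\gamma))-\kappa_m-2\delta>0 .$$
However, $f$ is negative at the training image $x(\xi^-,-\gamma)$, which lies at distance $2\gamma$ from $x(\xi^-,\gamma)$. Hence $\epsilon(f|D)\le2\gamma$. Divide by (9), let $m\to\infty$, and then let $\gamma\downarrow\kappa_\Phi$. □

### C.3. Proof of Lemma 7

Let $M=|W_m|$ and $M^+=|W_{m+R}|$. Then $M^+/M\le4$, and $M^+/M\to1$ as $m\to\infty$.

By (7), we may split $J$ into blocks of consecutive layers. We bound each block on the image $V$ of $\mathbb R^{W_m}$ under the preceding layers. We may assume $\dim V=M$, since otherwise the volume is zero. Leftover layers contribute a factor of at most 1.

Whatever the kernels, all feature maps that arise are supported in $W_{m+R}$. Let $P$ be a block of $k$ masked convolutions. Suppose its last kernel is $K$ and its other kernels have spectral norm at most 1. Summing Lemma 12(b) over the positions in $W_{m+R}$ gives
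$$\|P|_V\|_F^2\le M^+\|K\|_F^2\,\bar p_k.\tag{11}$$

**(a)** Apply (11) with $k=1$. Each layer contributes at most $\sqrt{M^+/M}\,s^{-d/2}$. Let $m\to\infty$.

**(b)** By (1), $\|K_l\|_F^2\le C$. Take $k=\lceil9C^{2/d}/s^2\rceil\le10C^{2/d}/s^2$. Then (6) gives $C\bar p_k\le3^{-d/2}$, so
$$\kappa_\Phi\le3^{-(d/4)\lfloor L/k\rfloor}\le\sqrt3\,\exp\big(-dLs^2/(40C^{2/d})\big).$$

**(c)** Write $\lambda=\lambda_\Phi>0$. Let $r\le C$ be the largest index with $\log\varphi(r)\le\lambda/2$. By (2) and (1), respectively,
$$\frac{r^{2/d}}{s^2}\le\frac1{e^{\lambda/2}-1},\qquad\nu_{r+1}(K_l)\le e^{-\lambda/2},\tag{12}$$
where $\nu_{C+1}=0$. For any $b\in[e^{-\lambda/2},1]$, clipping the singular values at $b$ gives a decomposition
$$K_l=K_l'+K_l'',\qquad\|K_l'\|_{\rm op}\le b,\qquad\|K_l''\|_F\le(1-b)\sqrt r .$$
Split each masked convolution accordingly as $P_l=P_l'+P_l''$.

*Suppose $\lambda\ge20$.* Take $b=e^{-\lambda/2}$. By (7), (11) and (12), each layer contributes at most
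$$b+2\sqrt{r/s^d}\le e^{-\lambda/2}+2(e^{\lambda/2}-1)^{-1/4}\le3e^{-\lambda/8}\le e^{-\lambda/16}.$$

*Suppose $\lambda<20$.* Take $k=\lceil25000/\lambda\rceil$ and $b=1-1/k$. This choice of $b$ is allowed, because concavity gives $1-e^{-\lambda/2}\ge\lambda/21\ge1/k$. For $i\ge k$, (6) and (12) give
$$r\bar p_i\le\big(6/(\lambda k)\big)^{d/2}\le1/64 .$$
Number the layers of a block from 1 to $2k$, and put $Y=P_k\cdots P_1$. Expanding the second half of the block gives
$$P_{2k}\cdots P_1=P'_{2k}\cdots P'_{k+1}Y+\sum_{i=k+1}^{2k}(P_{2k}\cdots P_{i+1})\,P_i''\,(P'_{i-1}\cdots P'_{k+1})\,Y .$$
The first term has operator norm at most $b^k\le1/e$. In each summand, the factor to the left of $P_i''$ is a contraction. By (11), the summand has Frobenius norm on $V$ at most
$$2\sqrt M\,(1-b)\sqrt{r\bar p_i}\le\sqrt M/(4k).$$
The block therefore contributes at most $1/e+1/4<2/3$. Since $k\le25020/\lambda$,
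$$\kappa_\Phi\le(2/3)^{\lfloor L/(2k)\rfloor}\le\tfrac32e^{-cL\lambda}\quad\text{with }c=8\cdot10^{-6}.$$
This constant also covers the case $\lambda\ge20$. □

### C.4. Proof of Theorem 8

The upper bounds in (3), (4) and (5) follow from Lemma 6 and parts (c), (a) and (b) of Lemma 7, respectively. The lower bounds follow from Lemma 5. For (3), use the $r$ that attains the minimum in (2). For (4), use $r=1$. For (5) and the final claim, use $r=C$, together with $\log(1+t)\le t$. □

### C.5. Proof of Proposition 9

Let $\tau=\tau_{e_1}$. Define two stripe patterns by $g^+_u=\frac12+\frac18\cos(2\pi u_1/3)$ and $g^-=\tau g^+$. Their distance is $\Delta=n\sqrt{3/128}$. Let $\psi_u=1/n$ for $0\le u_2<n/2$, and $\psi_u=-1/n$ otherwise. Put
$$\gamma=2(3/4)^{L/2}\Delta,\qquad x^\pm=g^\pm\pm\gamma\psi,$$
with labels $\pm1$. All pixels lie in $[0,1]$. The direction $g^+-g^-$ is orthogonal to $\psi$ and shows that $\epsilon_{\rm lin}(D)\ge\Delta/2$.

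Use the averaging kernels with readout $H\psi$. This readout has mean zero and depends only on $u_2$, so it is orthogonal to $Hg^\pm$. The resulting margin is $\gamma\|H\psi\|_2^2\ge\gamma(1-2R/n)>\gamma/2$. Hence every maximum-margin network $f$ has margin greater than $\gamma/2$.

Each $h^{(l)}(x^+)$ has period 3 in $u_1$. So the difference $h^{(l)}(x^+)-h^{(l)}(\tau x^+)$ contains only frequencies $\omega$ with $\omega_1=\pm2\pi/3$. At such a frequency, every real vector $k\in\mathbb R^B$ satisfies
$$\Big|\sum_jk_je^{\mathrm ij\cdot\omega}\Big|^2=\max_t\Big(\sum_jk_j\cos(j\cdot\omega+t)\Big)^2\le\frac{\|k\|_2^2}2\Big(s^2+\Big|\sum_je^{2\mathrm ij\cdot\omega}\Big|\Big)\le\frac{s^2+s}2\|k\|_2^2 .$$
Sum this over all pairs of channels. The Fourier symbol of a convolution with $\|K\|_F\le1$ then has squared norm at most $(1+1/s)/2\le3/4$ at these frequencies. Since $\sigma$ is 1-Lipschitz,
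$$|f(x^+)-f(\tau x^+)|\le(3/4)^{L/2}\Delta=\gamma/2 .$$
Thus $f(\tau x^+)>0>f(x^-)$. As $\tau x^+-x^-=2\gamma\psi$, we obtain $\epsilon(f|D)\le2\gamma\le8(3/4)^{L/2}\epsilon_{\rm lin}(D)$. □

### C.6. Proof of Theorem 10

Let $\rho_i\propto e^{-y_if_\theta(x_i)}$ be weights that sum to 1, and let $z=\sum_i\rho_iy_ix_i$. Pairing $z$ with the optimal linear classifier gives
$$\|z\|_2\ge\epsilon_{\rm lin}(D).\tag{13}$$
Every $g\in\partial\Psi(\theta)$ satisfies, for each parameter block $b$,
$$g_w=\sum_i\rho_iy_ih^{(L)}(x_i),\qquad\langle g_b,\theta_b\rangle=\sum_i\rho_iy_if_\theta(x_i)\ge\min_iy_if_\theta(x_i)\ge\Psi .\tag{14}$$
The two equalities hold at points of differentiability, by linearity in $w$ and homogeneity in each block. They pass to limits and convex combinations. The chain rule gives $\dot\Psi=\sum_b\|g_b\|_*\ge0$ almost everywhere, where $\|\cdot\|_*$ denotes the dual norm.

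For $t\le1$, each kernel is within spectral distance 1 of its initial value. Changing the kernels one at a time shows that $h^{(L)}(x_i)$ has moved by at most $L(\alpha+1)^{L-1}X$. Lemma 5 and (13) then give
$$\dot\Psi\ge\|g_w\|_2\ge\alpha^L\sqrt Z\,\epsilon_{\rm lin}(D)-L(\alpha+1)^{L-1}X .$$
Integrate from $\Psi(0)=-\log N$. Using $(\alpha/(\alpha+1))^L\ge1-L/\alpha$ and $\sqrt Z\epsilon_{\rm lin}(D)\le X$, we get
$$\frac{\Psi(1)}{(\alpha+1)^L}\ge\sqrt Z\,\epsilon_{\rm lin}(D)-\frac{2LX+\log N}\alpha\ge\epsilon_0 .$$

For $t\ge1$, $\Psi$ stays positive, $\|w\|_2\le t$ and $\|K_l\|_{\rm op}\le\alpha+t$. By (14),
$$\dot\Psi\ge\Psi\Big(\frac1t+\frac L{\alpha+t}\Big).$$
So $\Psi/(t(\alpha+t)^L)$ is nondecreasing and remains at least $\epsilon_0$. The network is $t(\alpha+t)^L$-Lipschitz, and $y_if(x_i)\ge\Psi$ for every $i$. Both claims follow. □

### C.7. Proof of Theorem 11

Keep $\rho$ and $z$ from C.6, and write $h^{(L)}(x)=H_\theta x$. Let $B_l=\{0,\dots,l(s-1)\}^d$. Let $X_l(x)$ be the $B_l\times\Lambda$ matrix with entries $x_{u+v}$.

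The matrix with columns $\Pi_uh^{(l-1)}(x)$ equals $A_lX_l(x)$, where $A_l$ is a homogeneous polynomial of degree $l-1$ in the earlier kernels. Let $Y_l\in\mathbb R^{C\times\Lambda}$ be the readout pulled back through layers $L,\dots,l+1$. Then
$$\nabla_{K_l}\Psi=Y_lX_l(z)^\intercal A_l^\intercal,\qquad\nabla_w\Psi=H_\theta z .$$

**Generic gradients have full rank.** The rank of $\nabla_{K_l}\Psi$ is at most $|B_l|$. We show that this rank is attained at some $\theta$.

Put $z_0=N^{-1}\sum_iy_ix_i$. Its Fourier coefficients are nonzero, so its distinct translates are linearly independent. Hence $X_l(z_0)$ has full row rank. Choose the earlier kernels as in C.1 with $T_k=B_k$, which makes $A_l$ injective. Choose the later convolutions to be identities. Let $w=\delta X_l(z_0)$, padded with zero rows. As $\delta\to0$ we have $z\to z_0$, so the rank is $|B_l|$ for small $\delta>0$.

By (13), we also have $\nabla_w\Psi\ne0$ whenever $H_\theta$ is an isometry. The gradients are real-analytic, so all these conditions hold together on an open set $\Omega$ of full measure.

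On $\Omega$ the ranks are constant, so $U$ is smooth. The row space of $\nabla_{K_l}\Psi$ is the range of $A_l$. Its polar factor $U_l$ therefore satisfies
$$A_l^\intercal U_l^\intercal U_lA_l=A_l^\intercal A_l .\tag{15}$$

**Generic trajectories stay in $\Omega$.** For $\theta\in\Omega$, the determinant $\det(I+\eta\eta_tDU(\theta))$ is a polynomial in $\eta$ that equals 1 at $\eta=0$. By Fubini's theorem, for almost every $\eta$, every update map has an invertible Jacobian almost everywhere. By the inverse function theorem, preimages of null sets under these maps are null. So for almost every $\theta_0$, all iterates lie in $\Omega$.

**The limit.** Suppose that $U(\theta_t)\to\bar\theta$, and put $E_t=\eta\sum_{k<t}\eta_k$. Since $E_t\to\infty$, we have $\theta_t/E_t\to\bar\theta$. Divide (15) by $E_t^{2(l-1)}$ and pass to the limit. At $\bar\theta$, this gives
$$\|h^{(l)}(x)\|_2^2=\|A_lX_l(x)\|_F^2=\|h^{(l-1)}(x)\|_2^2\quad\text{for all }x.$$
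Hence $H_{\bar\theta}$ is an isometry.

Take a subsequence along which $\rho\to\bar\rho$, so that $z\to\bar z\ne0$. The limit of the readout updates is $\bar w=H_{\bar\theta}\bar z/\|\bar z\|_2$. The linear predictors $\beta_t=H_{\theta_t}^\intercal w_t$ therefore satisfy
$$\beta_t/E_t^{L+1}\to\bar\beta=H_{\bar\theta}^\intercal\bar w=\bar z/\|\bar z\|_2 .$$
Because $E_t\to\infty$, the weights $\bar\rho$ are supported on the indices that minimize $y_i\langle\bar\beta,x_i\rangle$. Thus
$$\min_iy_i\langle\bar\beta,x_i\rangle=\langle\bar\beta,\bar z\rangle=\|\bar z\|_2\ge\epsilon_{\rm lin}(D).$$
The unit vector $\bar\beta$ is therefore the maximally robust linear classifier. □
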